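# Lifetime of the sparse phase of a clustered network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Park–Newman equations for Strauss's model have solutions with finite mean degree $c$ and any clustering coefficient $C$ between 0 and 1. These are not equilibrium states, but they might be long-lived. We determine their lifetime under heat-bath dynamics started from the empty graph, for fixed $c$ and a large number $n$ of vertices. Write $C=n^{a-1+o(1)}$. If $0<a<1/2$ and $2/a$ is not an integer, a single critical droplet ends the sparse phase after an exponentially distributed time, whose scale we find with its prefactor. If $1/2<a<1$, many droplets compete, and the lifetime is asymptotic to $\pi^2/(4\nu cC\ln n)$, where $\nu=\min(a,4a-2)$. For a fixed triangle field $\alpha>0$, the logarithm of the lifetime is asymptotic to $2\ln^3n/3\alpha^2$. Solutions with nonvanishing clustering are not metastable at all.

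## I. Introduction

Many real networks have few edges but many triangles. The simplest exponential random graph that rewards triangles is Strauss's model [1], which is known for collapsing to a nearly complete graph. Park and Newman [2] gave a mean-field solution and identified the collapse with a first-order transition. For dense graphs with a positive triangle field this picture is now rigorous [3,4], and much is known about the dynamics [5,6].

Park and Newman suggest in a footnote that their solution should also hold for sparse graphs. There it contains something their discussion does not take up. Their equations retain factors of $\mathrm e^\alpha$ that are immaterial for dense graphs, and because of these factors they have a root with finite mean degree and moderate clustering. This is the state the model was designed to produce. It cannot be the equilibrium, which in this regime is the complete graph [7,8], but a metastable state with a long enough life would serve as well.

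In this paper we ask which sparse roots are realized, and for how long. We find that a root with vanishing but polynomially enhanced clustering has a polynomial lifetime, that there are two different mechanisms of decay, and that metastability ends where the clustering becomes macroscopic.

## II. Strauss's model at finite mean degree

A graph $G$ on $n$ vertices with $m(G)$ edges and $t(G)$ triangles has weight
$$w(G)=\mathrm e^{-\theta m(G)+\alpha t(G)}.$$
We fix $c>0$, set $\theta=\ln(n/c)$, and allow $\alpha>0$ to depend on $n$. Put
$$b_S=\frac1{\mathrm e^{\theta-\alpha S}+1},\qquad d_S=1-b_S .$$
Each pair of vertices has a Poisson clock of rate one, and each ring carries an independent uniform *mark* in $[0,1]$. At a ring, a pair with $S$ common neighbors is made present if the mark is below $b_S$ and absent otherwise. This defines the heat-bath dynamics $X_s$. It starts from the empty graph unless we say otherwise, and $\tau$ is the first time at which it is complete.

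Let $p,q,r$ be the densities of edges, two-edge paths and triangles. The equations of Ref. [2] are
$$p=\frac1{\mathrm e^{\theta-\alpha(n-2)q}+1},\qquad q=\frac{1+(\mathrm e^\alpha-1)p}{(\mathrm e^{\theta-\alpha(n-3)q}+1)^2+(\mathrm e^\alpha-1)p},$$
$$r=\frac{\mathrm e^\alpha}{(\mathrm e^{\theta-\alpha(n-2)q}+1)^3+\mathrm e^\alpha-1}.$$
When $\mathrm e^\alpha=O(n)$ they have a root with $q=O(n^{-2})$. On this root $p\sim c/n$, and the clustering coefficient $r/q$ is asymptotic to
$$C\equiv b_1=\frac{c\,\mathrm e^\alpha}{n+c\,\mathrm e^\alpha}.$$

The closest earlier work is that of Burda, Jurkiewicz and Krzywicki [9]. They computed the triangle count of the sparse phase perturbatively and argued that a barrier protects it. They estimated heuristically that it breaks down near $\alpha=\ln n$, and saw in simulations that the breakdown point grows like $\ln n$. They did not compute the lifetime, and we know of no later calculation. Rigorous work at finite mean degree has concerned equilibrium and large deviations [7,8,10], while nucleation has been simulated in dense graphs with fixed edge and triangle counts [11].

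Below, $\ell=\lceil\ln^2n\rceil$, and "whp" means with probability tending to one. Asymptotic relations between random quantities hold in probability.

**Theorem.**

1. *If $\alpha$ is bounded away from zero and $\alpha=o(\ln n)$, then $\ln\tau\sim2\ln^3n/3\alpha^2$.*

2. *Let $\alpha/\ln n\to a\in(0,1/2)$ with $2/a$ not an integer, and put $k=\lceil2/a\rceil$, $j=\lceil1/a\rceil$. Then $\tau/T$ converges in law to an exponential variable of mean one, where*
$$T=\frac{k\,(j-1)!\,(k-j-1)!}{n^{k+1}}\exp\left\{\theta\left[\binom k2+j\right]-\alpha\left[\binom k3+\binom j2\right]\right\}.$$

3. *If $\alpha/\ln n\to a\in(1/2,1)$, then*
$$\tau\sim\frac{\pi^2}{4\nu c\,C\ln n},\qquad \nu=\min(a,4a-2).$$

4. *If $C$ is bounded away from zero, then $\tau\le\ln^3n$ whp. There is also a $\kappa>0$ such that, for every fixed integer $s\ge1$, whp $m(X_s)\ge\kappa ns$.*

5. *The densities of $X_s$ have the mean-field values $p\sim c/n$, $q\sim p^2$, $r\sim Cp^2$ at any deterministic time $\ell\le s=o(T)$ in case 2, and at any deterministic time $\ell\le s\le n^{1-a-\epsilon}$, with $\epsilon>0$ fixed, in case 3.*

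We borrow several ideas from lattice models. These are the critical droplet with a protuberance [12], variational bounds on exit times [13], the competition between nucleation and growth [14], and the counting of merger histories in bootstrap percolation [15].

## III. Analysis

We use two standard facts throughout. First, the dynamics is monotone: with the same marks, the graph can only shrink if we delete edges, forbid some pairs, or lower $\alpha$. Second, it is reversible. The transition between $G-e$ and $G$ has conductance
$$w(G)d_S=w(G-e)b_S\ge\tfrac12\min\{w(G),w(G-e)\},$$
and from an initial graph $F$ we have $\mathbb P(X_s=G)\le w(G)/w(F)$.

A *slot* is a time interval of length one. The letter $\delta$ denotes positive constants that may change from line to line.

### A. Clusters

Declare two edges related if they lie in a common triangle, and call the resulting equivalence classes *clusters*. The weight of a graph is the product of the weights of its clusters. A connected graph with $v$ vertices and $m$ edges has *rank* $\rho=m-v+1$, and its copies have total weight at most
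$$n\,c^{v-1}\mathrm e^{-\theta\rho+\alpha t}.\tag{1}$$
Let $D_{h,i}$ be the clique $K_h$ with an extra vertex joined to $i$ of its vertices. The following lemma is a form of the Kruskal–Katona bound in terms of cycle rank (compare [16]). We prove it by maximum cardinality search [17].

**Lemma 1.** *Write $\rho=\binom{h-1}2+i-1$ with $1\le i<h$. A cluster of rank $\rho$ has at most $\rho+2$ vertices and at most $t^*(\rho)=\binom h3+\binom i2$ triangles. For $i\ge2$, only $D_{h,i}$ has this many triangles.*

*Proof.* Order the vertices by always choosing one with the most neighbors among those already chosen. Let $y_l$ be this number for the $l$th vertex. Then $y_2=1$ and $y_{l+1}\le y_l+1$, so every value from 1 to the maximum occurs. For $l\ge3$ we have $y_l\ge2$, because some triangle has one edge among the chosen vertices and its third vertex outside them. Also
$$\rho=\sum_{l\ge2}(y_l-1),\qquad t\le\sum_l\binom{y_l}2 .$$
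This gives the bound on vertices.

Suppose that, besides one copy of each value, the list contains $y\ge y'\ge2$. Replace these by $y+1$ and $y'-1$, discarding a surplus 1. This preserves $\rho$, leaves no gap in the values, and increases the second sum. The unique maximizing list is therefore $1,\dots,h-1$, together with $i$ if $i\ge2$. For $i\ge2$, equality forces $h+1$ vertices, $\binom h2+i$ edges and a $K_h$. ∎

Convexity in $i$ also gives $t^*(\rho)\le k\rho/3$ whenever $\rho\le\binom{k-1}2$.

Let $\mathcal A$ be the set of graphs with all cluster ranks at most $R$ and all degrees at most $\Delta$. It is closed under deleting edges. Let $\zeta$ be the exit time from $\mathcal A$, and let $\mu=w/w(\mathcal A)$ on $\mathcal A$. Deleting $B$ shows that
$$\mu(B\text{ is a union of clusters of the graph})\le w(B).\tag{2}$$
The *rate* of a set of transitions is their total conductance divided by $w(\mathcal A)$. Started from $\mu$ and killed at $\zeta$, the process has law at most $\mu$ at all times. So the probability of seeing one of these transitions by time $\min(s,\zeta)$ is at most $s$ times the rate.

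We will take $R$ and $\Delta$ bounded by powers of $\ln n$, with $\theta\rho-\alpha t^*(\rho)\ge\delta\rho\ln n$ for $\rho\le R$. There are $\mathrm e^{O(\rho\ln\rho)}$ shapes of cluster of rank $\rho$, which is $n^{o(\rho)}$ for polylogarithmic $\rho$. There are two kinds of exit.

*Degree exits.* The allowed clusters through a given vertex have total weight $c+o(1)$. A vertex of degree $\Delta$ lies in at least $u=\lceil\Delta/(R+1)\rceil$ of them. By (2), these exits have rate at most $n^3(c+1)^u/u!$.

*Rank exits.* Here an edge $e$ creates a cluster $B$ of rank greater than $R$. The graph $B-e$ is connected, has rank at least $R$, and is a union of at most $2\Delta$ old clusters. Their ranks sum to at most the rank of $B-e$, since they are edge-disjoint. By (2), the rate is at most
$$\sum_{(B,e)}w(B-e)\,b_S,\tag{3}$$
where all ranks that occur are polylogarithmic.

### B. Growth of a large clique

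Suppose $\alpha/\ln n\to a>0$. Given $A$, for a large enough constant $M$, whp no mark exceeds $b_M$ before time $n^A$. We may therefore replace $b_S$ by 1 for $S\ge M$ when convenient. Cliques on at least $M+2$ vertices are then permanent.

**Lemma 2.** *Put $\beta=\prod_{S=2}^Mb_S$. From any graph containing a clique of size $h\ge M+2$, in probability,*
$$\tau=O\left(\beta^{-1}\left[\ln^2n+\frac1{hb_1}\right]\right).$$

*Proof.* Consider only the pairs between an outside vertex and the clique. When $S$ of them are present, the vertex gains one at rate $(h-S)b_S$ and loses one at rate at most $S$. In one slot it therefore reaches $M+1$ edges with probability at least
$$\delta\prod_{S=0}^M\min\{1,(h-S)b_S\}\ge\delta\,\frac hn\min(1,hb_1)\,\beta,$$
independently of the other outside vertices. It then keeps these edges. After two further rounds in which every pair rings, all such vertices form a clique with the old one. These rounds take mean time $O(\ln n)$.

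If $h\le n/3$, the clique thus doubles in mean time $O(\ln n+\beta^{-1}[1+1/(hb_1)])$. If $h>n/3$, it absorbs all vertices in mean time $O(\beta^{-1}\ln n)$. Summing over the doublings gives the claim. ∎

*Proof of part 4.* By monotonicity we may take $C$ constant. In the first half of a slot, the pairs that ring and whose last mark is below $b_0$ form a Bernoulli graph with constant positive mean degree. Whp it contains $\delta n$ disjoint stars with $M+1$ leaves. Independently, each star is completed to a clique in the second half with probability bounded below.

So every slot creates $\delta n$ permanent cliques whp. Over a fixed number of slots, only $O(1)$ pairs receive two marks below $b_0$, so the star edges are almost all distinct. This proves the bound on $m(X_s)$, and Lemma 2 gives the bound on $\tau$. ∎

### C. Weak fields

We prove part 1. Take $k=\lceil2\theta/\alpha\rceil$, $R=\binom{k-1}2$ and $\Delta=\ell^3$. Degree exits have rate at most $\mathrm e^{-\delta\ln^4n}$. In (3), a graph $B-e$ of rank $\rho$ has at most $k\rho/3$ triangles. By (1), rank exits therefore have rate at most
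$$\sum_{\rho\ge R}n^{1-(1/3+o(1))\rho}=\exp\left[-(1+o(1))\frac{2\theta^3}{3\alpha^2}\right].$$
Monotonicity transfers the resulting lower bound on $\zeta$ from $\mu$ to the empty start.

For the upper bound, restrict the dynamics to $h_0=\lceil(3+\epsilon)\theta/\alpha\rceil+2$ vertices. Since $t\le(h_0-2)m/3$, the graphs on these vertices have total weight at most $\mathrm e^{O(\epsilon)\theta^3/\alpha^2}$. Build $K_{h_0}$ one vertex at a time. Along this path,
$$-\ln w\le\max_h\left[\theta\binom h2-\alpha\binom h3\right]+\theta h_0\sim\frac{2\theta^3}{3\alpha^2}.$$
By the commute-time identity, a mean hitting time is at most the total weight times the sum of reciprocal conductances along a path. So $K_{h_0}$ appears in mean time at most $\exp[(2/3+O(\epsilon))\theta^3/\alpha^2]$.

Now let $Y$ be the dynamics restricted to $h\ge h_0$ vertices and started from $K_h$. Deleting $i$ edges destroys at least $i(h-2)/3$ triangles. Hence at all times
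$$\mathbb P(Y_s\ne K_h)\le\epsilon_h\equiv\exp\left(h^2\mathrm e^{\theta-\alpha(h-2)/3}\right)-1,$$
and $\sum_{h\ge h_0}\epsilon_h\to0$.

Divide time into intervals of length $\ell$. If $Y$ is complete at the start of one, a given further vertex joins it under the following conditions:

- $h_0$ specified pairs between the vertex and the clique each ring once in the first slot, with marks below $b_0$;
- no mark in the interval exceeds $b_{h_0-2}$;
- every pair rings after the first slot.

These hold with probability at least $\mathrm e^{-O(\theta^2/\alpha)}$, because $n^2\ell d_{h_0-2}\to0$. In any given run of intervals, at least half begin with $Y$ complete, except with probability $2\epsilon_h$. The step from $h$ to $h+1$ thus takes time $\mathrm e^{O(\theta^2/\alpha)}$, except with probability $2\epsilon_h+n^{-2}$. Sum over $h$, note that $\theta^2/\alpha=o(\theta^3/\alpha^2)$, and let $\epsilon\to0$. ∎

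### D. A single droplet

We prove part 2. Here $j\ge3$ and $k\ge j+2$, while $d_{j-1}\to1$ and $d_j\le n^{-\delta}$. Take
$$R_0=\binom{k-1}2,\qquad R=R_0+j-1,\qquad\Delta=\ell.$$
Degree exits then have rate smaller than any power of $n$.

*The barrier.* In the notation of Lemma 1, put
$$\chi(\rho)=\rho-at^*(\rho)=\sum_{y=2}^{h-1}\varphi(y)+\varphi(i),\qquad\varphi(y)=(y-1)(1-ay/2).$$
Clusters of fixed rank $\rho$ have total weight $n^{1-\chi(\rho)+o(1)}$. On the positive integers, $\varphi$ has its unique maximum at $j$, is positive for $2\le y<k$, and is negative at $k$. So on $[1,R]$ the function $\chi$ is positive and has its unique maximum at $R$. Also $\chi>1$ on $[2,R]$, since $2-2a$ and $3-4a$ both exceed 1.

The critical droplet is $D_{k,j}$. Its copies have total weight
$$N\sim\frac{n^{k+1}w(D_{k,j})}{j!\,(k-j)!},\qquad\text{so that}\qquad T\sim\frac{k}{j(k-j)N}.$$
We must rule out a cheaper exit by the merging of smaller droplets.

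**Lemma 3.** *If two or more integers $\rho_l\in[1,R]$ have sum at least $R$, then $\sum_l\chi(\rho_l)>\chi(R)$.*

*Proof.* Let $\bar\chi$ interpolate $\chi$ linearly between the clique ranks $0,1,3,\dots,R_0$, and be constant afterwards. Its slopes are $1-ah/2$ for $h=2,\dots,k-1$, so it is concave and nondecreasing. It is at most $\chi$ on $[0,R]$, and
$$\bar\chi(x)>x(1-aj/2)\qquad\text{for }0<x\le j-1.$$

Suppose first that $\rho_1=R_0+i-1$ with $1\le i\le j$. The other ranks sum to at least $\max(1,j-i)$. By subadditivity of $\bar\chi$, they contribute more than
$$(j-i)(1-aj/2)\ge\varphi(j)-\varphi(i),$$
which is what is needed.

If all the ranks are below $R_0$, move mass into the largest until it reaches $R_0$. By concavity this does not increase $\sum_l\bar\chi(\rho_l)$, and the same estimate applies with $i=1$. ∎

Apply the lemma to the clusters of $B-e$ in (3). Each unit of rank that they do not account for costs $1>\chi(1)$, and we treat it as a further part of size one. Large ranks are negligible because $\chi(\rho)\ge\delta\rho$ on $[0,R]$. With Lemma 1, this shows that all terms sum to $o(N)$ except those in which $B-e$ is $D_{k,j}$ with trees attached. If $e$ has an end outside the droplet, then $S=1$ and the term carries a factor $b_1\to0$. Thus
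$$\text{exits }D_{k,j}\to D_{k,j+1}\text{ have rate}\le(k-j)N,\quad\text{all others have rate }o(N).\tag{4}$$

*The exit time.* For $f$ vanishing outside $\mathcal A$, let $\mathcal E(f)$ be the sum over transitions of the rate times the squared change in $f$. Each transition and its reverse are counted once. The lowest eigenvalue of the killed process is $\lambda=\min\mathcal E(f)/\mu(f^2)$.

Take $f=j/k$ on the graphs of $\mathcal A$ that have a cluster of rank $R$, and $f=1$ on the rest of $\mathcal A$. Then $\mu(f^2)\to1$. In $D_{k,j}$, the $j$ edges at the extra vertex have $S=j-1$, and all other edges have $S\ge j$. By (2), (4) and Lemma 1,
$$\mathcal E(f)\le(1+o(1))N\left[j\left(1-\frac jk\right)^2+(k-j)\frac{j^2}{k^2}\right]\sim\frac1T .$$
Since $0\le f\le1$, the spectral theorem and Jensen's inequality give
$$\mathbb P_\mu(\zeta>s)\ge\mu(f^2)\,\mathrm e^{-s\mathcal E(f)/\mu(f^2)}.\tag{5}$$

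For the converse, let $f$ be any function vanishing outside $\mathcal A$. Choose $G$ from $\mu$, and choose an ordered list of $k+1$ vertices with mutual distances at least three in $G$. A fraction $1-o(1)$ of all lists qualify, uniformly in $G$. Build $D_{k,j+1}$ on the list one edge at a time, completing each clique before starting the next vertex. No triangle mixes old and new edges, and the path ends outside $\mathcal A$.

Suppose that after step $i$ the new edges span $v_i$ vertices, and that this step has conductance $c_i$ in isolation. Suppose also that a given transition determines the positions of these $v_i$ vertices in at most $A_i$ ways. Telescoping $f$ along the path and applying Minkowski's inequality gives
$$(1-o(1))\,\mu(f^2)^{1/2}\le\sum_i(\omega_i\mathcal E_i)^{1/2},\qquad\omega_i=\frac{A_i}{n^{v_i}c_i},$$
where $\mathcal E_i$ is the part of $\mathcal E(f)$ used at step $i$.

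The degree bound gives $A_i=n^{o(1)}$. Before the last two steps all ranks are below $R$, so $\omega_i\le Tn^{-\delta}$. In the last two steps the droplet is the cluster of the new edge, so $A_i$ equals $(j-1)!\,(k-j)!$ and $j!\,(k-j-1)!$ respectively. The corresponding $\omega_i$ are asymptotic to $1/(jN)$ and $1/((k-j)N)$, whose sum is asymptotic to $T$. These two steps use disjoint sets of transitions.

Cauchy–Schwarz now gives $\lambda\ge(1-o(1))/T$. Since $\mathbb P_\mu(\zeta>s)\le\mathrm e^{-\lambda s}$, Eq. (5) shows that $\zeta/T$ is asymptotically exponential with mean one. By (4), the exit whp creates a $D_{k,j+1}$.

*The initial condition.* Run the processes from $\mu$ and from the empty graph with the same marks. Since $\chi>1$ on $[2,R]$, whp the larger one stays in $\mathcal A$ and has no cluster of rank two or more up to time $\ell$.

Until this fails, a ring can leave a discrepancy only if its mark is below $b_1$ and its pair closes a two-edge path containing a discrepancy. Each discrepancy therefore produces others at rate at most $2\ell b_1=o(1)$, and is removed at rate one. The expected number surviving at time $\ell$ on this event is at most $n^2\mathrm e^{-\ell/2}$. So the two processes whp agree from time $\ell$ on.

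*Growth of the droplet.* In $D_{k,j+1}$ every pair has at least $j$ common neighbors, so whp it becomes $K_{k+1}$ within time $\ell$.

Fix $h\ge k+1$, and let $Y$ be the dynamics restricted to an $h$-clique. Deleting $i$ edges destroys at least $\sum_{l=1}^i(h-1-l)$ triangles. For $1\le i\le h-1-j$, this lowers the weight by a factor $n^{-\delta}$. For $i=h-1-j$ the factor is at most
$$n^{\varphi(h-1)-\varphi(j)+o(1)}\le n^{\varphi(k)-\varphi(j)+o(1)}.$$
Choose $0<\eta<\min\{-\varphi(k),\chi(R_0)-1\}$. By reversibility, $Y$ whp does not reach this last level before time $s_1=n^{\varphi(j)+\eta}$, and $\mathbb P(Y_s\ne K_h)=o(1)$ uniformly for $s\le s_1$. Thus whp at least half of the slots before $s_1$ begin with $Y$ complete.

In such a slot, an outside vertex joins if no pair of the clique rings and its own $h$ pairs ring once each, in order, with marks below $b_0,\dots,b_{h-1}$. The probability that some vertex does so is at least
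$$\delta n\prod_{S<h}b_S=n^{-\varphi(j)+o(1)}.$$
So $K_{h+1}$ appears whp within time $s_1$, and $s_1=o(T)$ by the choice of $\eta$.

After finitely many such steps, Lemma 2 completes the graph in time $n^{\varphi(j)+o(1)}=o(T)$. Hence $\tau=\zeta+o(T)$. ∎

### E. Many droplets

We prove part 3. Now $b_1=n^{a-1+o(1)}$ and $d_2=n^{1-2a+o(1)}$. Put
$$s^*=\frac{\pi^2}{4\nu cb_1\ln n},$$
fix $\epsilon>0$, and take $\eta$ small in terms of $\epsilon$. We call a mark *low* if it is below $b_0$, *middle* if it lies in $[b_0,b_1)$, and *high* otherwise. The constant in the theorem comes from
$$\int_0^\infty\ln(1+x^{-2})\,dx=\pi.\tag{6}$$

#### 1. Upper bound

Reserve four disjoint sets of $\lfloor\eta n/4\rfloor$ vertices, and put $s_1=\lfloor1/(b_1\ell)\rfloor=o(s^*)$. A *seed* consists of one vertex from each set and a slot before $s_1$. In that slot, the pairs $12,13,14,23,24,34$ must each receive exactly one mark below $b_2$, in that order, with the first three low and the next two below $b_1$.

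The mean number of seeds is of order $s_1n^4b_0^3b_1^2=n^{a+o(1)}$. Given one seed, the expected number of others sharing a vertex with it is $O(b_1)$. Vertex-disjoint seeds are independent. By Chebyshev's and Markov's inequalities, there are whp $n^{a+o(1)}$ pairwise disjoint seeds.

Follow these seeds one after another, stopping each at size $\ell$. Each recruits only unreserved vertices not taken by earlier seeds, of which at least $(1-2\eta)n$ remain. The attempts use disjoint sets of pairs, and the marks above $b_2$ on the seeds have not been examined. The following estimates therefore hold conditionally on the earlier attempts.

Put $s_2=\min(s_1,1/d_2)$. With probability bounded below, the seed receives no mark above $b_2$ in its own slot or for a further time $s_2$, and is then a $K_4$ throughout that further time. In each slot, a given outside vertex joins with probability at least $\delta b_0b_1$. So the seed becomes a $K_5$ with probability at least $\delta b_1s_2$.

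Larger cliques of bounded size whp lose no edge in time $s_1$, since $s_1d_3\to0$. Each further step thus succeeds within time $s_1$ with probability at least $\delta/\ell$. For any constant $h_0\ge M+2$, the seed reaches size $h_0$ by time $O(s_1)$ with probability at least
$$b_1s_2\,n^{-o(1)}=n^{\nu-a-o(1)}.$$

Now let $h_0\le h<\ell$. An outside vertex gains a first edge to the clique at rate $hb_0$. It gains a second before losing the first with probability $(1-o(1))(h-1)b_1$. It then reaches $M+1$ edges before losing any with probability $1-O(M^2/h)$. Given these steps, it whp joins completely within time $O(\ell)$ of gaining its first edge.

For large $h_0$, it therefore joins during an interval of length $\ell^2$ with probability at least $(1-\eta)h^2b_0b_1\ell^2$. So the time for the step from $h$ to $h+1$ is dominated by $\ell^2$ plus an exponential variable of rate $gh^2$, where $g=(1-4\eta)cb_1$.

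Let $\Sigma$ be the sum of these independent exponential variables. Put $s_+=(1+\epsilon)s^*$ and $\sigma=\pi/(2gs_+)$, which is of order $\ln n$. Change the rates to $g(h^2+\sigma^2)$. Under the new law, $\Sigma$ has mean asymptotic to $s_+$ and variance $o(s_+^2)$. By (6), the density of the old law with respect to the new one is
$$\mathrm e^{g\sigma^2\Sigma}\prod_h(1+\sigma^2/h^2)^{-1}\ge\mathrm e^{g\sigma^2\Sigma-\pi\sigma}.$$
Hence $\Sigma\le(1+o(1))s_+$ with probability at least $\mathrm e^{-(1+o(1))\pi\sigma/2}\ge n^{-\nu+\delta}$.

Each attempt succeeds with probability at least $n^{-a+\delta}$, so whp some clique reaches size $\ell$ by time $(1+o(1))s_+$. Lemma 2 finishes in a further time $o(s^*)$.

#### 2. Free growth

For the lower bound put $s_0=(1-\epsilon)s^*$. A pair is a *link* if it has received a low mark and no high mark since. The links are independent of the middle marks. With probability at least $1-n^{-2}$, the following hold up to time $s_0$.

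- Every pair receives a high mark in every interval of length $\ell$.
- Link degrees are at most $\ell$, and no pair has more than five common neighbors in the graph of links.
- For each vertex and each interval $I$, the integral over $I$ of its link degree is at most $(1+\eta)c|I|+n^{(1-a)/2}$.
- Likewise, the integral of the number of two-link paths containing the vertex is at most $2c^2|I|+n^{(1-a)/2}$.

The first two statements are union bounds. For the others, ignore links older than $\ell$ and cap degrees at $\ell$. The integrals over alternate intervals of length $\ell$ are then independent and $O(\ell^3)$, so Hoeffding's inequality applies.

Define the *free growth* of a vertex set $U$ by two rules, applied at each middle mark on a pair $uv$.

- If one end is in $U$ and the other has a link into $U$, add the other end.
- Add the vertices of every path of links $u\,y\,v$ that meets $U$.

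Free growth is monotone in the initial set and in the sets of low and middle marks.

**Lemma 4.** *From a set of bounded size, free growth reaches $\ell$ vertices by time $s_0$ with probability at most $n^{-\nu-\delta}$.*

*Proof.* Condition on links with the four properties above. Put $\sigma=\pi/(2cb_1s_0)$ and
$$\psi(h)=\prod_{i<h}\left(1+\frac{\sigma^2}{\max(i,\eta\sigma)^2}\right).$$
When $|U|=h$, the first rule adds one vertex, at rate at most $b_1h$ times the total link degree of $U$. The second adds at most seven, at rate at most $b_1$ times the number of two-link paths meeting $U$.

The set $U$ changes at most $\ell$ times before reaching size $\ell$. Apply the integral bounds on each interval between changes. They show that the expected relative growth rate of $\psi(|U|)$, integrated up to that time or to $s_0$, is at most
$$(1+\eta)cb_1\sigma^2s_0+O_\eta(b_1\sigma s_0)+o(1)=(1+\eta)\frac{\pi\sigma}2+O_\eta(1).$$
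Dividing $\psi(|U|)$ by the exponential of this running integral gives a martingale. By (6), $\ln\psi$ must increase by at least $(\pi-\eta')\sigma$ for $U$ to reach size $\ell$, where $\eta'\to0$ as $\eta\to0$.

Optional stopping bounds the probability by $\exp[-(\pi/2-\eta'')\sigma]+n^{-2}$, where again $\eta''\to0$. Since $\pi\sigma/2=\nu\ln n/(1-\epsilon)$, the lemma follows. ∎

#### 3. Lower bound

It remains to show that interactions between droplets do not speed things up. We maintain a partition of the vertices into *blocks*, such that every edge of $X_s$ between different blocks has a low last mark and hence is a link. Initially the blocks are singletons, of *grade* 0. Blocks of grade 1 or 2 are *fragile*, and those of higher grade are *firm*.

A *merger* occurs when a ring leaves a pair $uv$ present in one of the following four situations. In each, we select some common neighbors of $u$ and $v$ in $X_s$.

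| Position of $u,v$ | Mark | Common neighbors selected |
|---|---|---|
| different blocks | middle | one |
| different blocks | high | two |
| same fragile block | low or middle | none |
| same fragile block, with a common neighbor outside it | high | one, outside the block |

We unite the $i\le4$ blocks containing $u$, $v$ and the selected vertices. Just before the ring, at least $i-1$ links join these blocks, and at least $i$ do if the mark is high.

The merger has *weight* 1 if the mark is not high and exactly $i-1$ links join the blocks. Otherwise it has weight 2, and at least $i$ links join them. The new grade is the sum of the old grades and the weight. A fragile block with no edge inside it is broken into singletons. These rules preserve the required property of the partition.

*Fragile blocks are short-lived.* A block of grade 1 is a triangle. A block of grade 2 either has at most four vertices, or has five and its edges lie in two triangles sharing a vertex. While a fragile block persists, a ring can leave an internal pair present only if the pair has two common neighbors inside the block. Blocks on three or five vertices therefore last at most $\ell$.

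A block on four vertices ends by the end of any slot in which its six pairs ring once each, in lexicographic order, with the first mark above $b_2$. Whp every set of four vertices has such a slot in every interval of length $\ell/d_2$ before $s_0$. So grade 1 lasts at most $\ell$, and grade 2 at most $\ell/d_2$.

*Histories.* Call a merger *ordinary* if it has weight 1 and joins one firm block to singletons. Such a merger adds only vertices that free growth would also add. Call all other mergers *special*.

Tracing a block back through its special mergers gives a rooted tree, its *history*. The leaves are the singletons that enter these mergers. At each node of weight 1 we record the ring and low marks responsible for its $i-1$ links. At each node of weight 2 we record low marks responsible for $i$ of its links.

No mark serves two mergers in the formation of a block, since after a merger the relevant pairs lie inside one block. Consequently, each block in the history is contained in the free growth of its own leaves, even after all recorded marks have been deleted. A fragile block consists of its leaves alone.

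Fix an integer $L>4/(1-a)$. Call a history *bad* if either of the following holds:

- it has at least $L$ nodes;
- its root is firm, and the free growth of its leaves, with its recorded marks deleted, reaches size $\ell$ by time $s_0$.

If any block reaches size $\ell$ by time $s_0$, there is a minimal bad history. It has at most $4L$ nodes. By minimality and monotonicity, each firm child of each node lies in a free-growth set of size less than $\ell$, computed with all the recorded marks deleted.

We count minimal bad histories by the multivariate Mecke formula [18]. The formula says that, to compute their expected number, we may integrate over the recorded marks with their Poisson intensities and treat the remaining marks as a fresh Poisson process. Given the leaves and the remaining marks, there are $O(\ell^2)$ possible pairs for each recorded mark.

The number of leaves is $1+\sum(i-1)$. Links have age at most $\ell$, and $nb_0=O(1)$, $b_0\le b_1^2$. Each of the finitely many shapes of tree therefore contributes at most
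$$n^{1+o(1)}\prod_{\text{nodes}}b_1^{\text{weight}}\,W,\tag{7}$$
where $W$ is the time window available to the node. A fragile block must be formed shortly before its parent merger, so we may take
$$W=\ell\ \ (\text{grade }1),\qquad W=\min(s_0,\ell/d_2)\ \ (\text{grade }2),\qquad W=s_0\ \ (\text{firm}).$$
Since $b_1s_0\le1$, every factor in the product is at most $n^{o(1)}$. Nodes of grade 1 or of weight 2 have factors at most $b_1n^{o(1)}$.

Suppose first that the tree has at least $L$ nodes, of which $J$ have only singleton children. These $J$ nodes have grade 1 or weight 2. At most $J$ nodes have several nonsingleton children. A special node of weight 1 with exactly one nonsingleton child has a fragile child, and there are at most $2J$ fragile blocks in the tree. All remaining nodes have weight 2. So at least a quarter of the nodes carry a factor $b_1n^{o(1)}$, and (7) is at most $n^{1+o(1)}b_1^{L/4}\to0$.

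Next consider any tree whose root has grade at least 2. For grade 2, the product in (7) is at most
$$n^{o(1)}b_1^2\min(s_0,1/d_2)=n^{\nu-1+o(1)}.$$
The same bound holds for a firm root, by induction. Either some child has grade at least 2, or the children have grade at most 1 and the product is at most $b_1^2n^{o(1)}$. So (7) is at most $n^{\nu+o(1)}$. For a bad history of the second kind, Lemma 4 supplies a further factor $n^{-\nu-\delta}$.

Whp there is thus no bad history. All blocks then have size below $\ell$, and all degrees are below $2\ell$, up to time $s_0$. This proves part 3. ∎

### F. Accuracy of the mean-field solution

We prove part 5. For $s\ge\ell$, the pairs whose last mark is low form a Bernoulli graph $\Gamma_s\subseteq X_s$ with edge probability asymptotic to $c/n$.

Call a triple *standard* if, among the last marks on its three pairs, the most recent is below $b_1$ and the other two are low. A standard triple is a triangle of $X_s$. A given triple is standard with probability asymptotic to $b_0^2b_1$. The number of standard triples is concentrated, because the expected number of pairs of them sharing an edge is $o(n^3b_0^2b_1)$. This gives the required lower bounds on $p$, $q$ and $r$.

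In case 2, Sec. III D shows that the law of $X_s$ is within $o(1)$ of $\mu$ in total variation. Equation (2) gives matching upper bounds on the means of $p$, $q$ and $r$ under $\mu$, and convergence in probability follows.

In case 3, apply (7) with $s$ in place of $s_0$. At time $s$ there are whp at most $n^{a+o(1)}$ blocks of grade 1 and at most $n^{a-\epsilon+o(1)}$ of higher grade. Block sizes and degrees are $O(\ell)$, so $X_s$ and $\Gamma_s$ have the same $p$ and $q$ asymptotically. The blocks of higher grade meet a negligible number of triangles.

A triangle that is itself a block of grade 1 is standard. Each remaining triangle yields a cycle of length three or four among the pairs with low marks in the last $2\ell$ units of time. The expected number of such cycles is $O(\ell^4)$, so these triangles are also negligible. ∎

## IV. Discussion

Monotonicity in $\alpha$ fills in the exceptional values of $a$ at the level of exponents. Whenever $\alpha/\ln n\to a>0$, we have $\ln\tau/\ln n\to\Lambda(a)$, where $\Lambda$ is the continuous, piecewise linear function
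$$\Lambda(a)=\begin{cases}\binom k2+j-k-1-a\left[\binom k3+\binom j2\right],&a\le1/2,\\[2pt] \max(1-a,0),&a\ge1/2,\end{cases}$$
with $k=\lceil2/a\rceil$ and $j=\lceil1/a\rceil$. For example, when $2/5<a<1/2$ the critical droplet is a five-clique with a sixth vertex attached by three edges, and $T\sim10\,n^{-6}C^{-13}$.

The change of mechanism at $a=1/2$ cannot be read off from the barrier height. Extrapolating the single-droplet formula would give the exponent $3-5a$, and so predict that metastability ends at $a=3/5$. But past $a=1/2$ supercritical cliques are plentiful, and the slow step is their growth. A clique of size $h$ recruits at a rate of about $cCh^2$, and the collapse comes when the fastest of about $n^\nu$ such cliques runs away. The sparse phase consequently survives all the way to $a=1$.

The value $a=1$ agrees with the heuristic estimate of Burda *et al.* [9]. Their simulations gave slopes between 0.60 and 0.75, but they used a fixed number of edges, a different update rule and a fixed waiting time. Our theorem does not cover that protocol. Throughout our parameter range the equilibrium is already the complete graph, so the collapse described here is the decay of a metastable state, far from the equilibrium transition.

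Some constants remain undetermined. We have not found the prefactor of the lifetime when $2/a$ is an integer with $a\le1/2$, when $\alpha=o(\ln n)$, or when $C=n^{-o(1)}$.

## V. Conclusions

We have determined how long the sparse mean-field solution of Strauss's model survives under heat-bath dynamics at fixed mean degree. For $C=n^{a-1+o(1)}$ with $0<a<1$ the lifetime is a positive power of $n$, and for $1/2<a<1$ it is inversely proportional to $C\ln n$. When $C$ stays bounded away from zero, the mean degree grows at least linearly in time from the outset, and the graph becomes complete in polylogarithmic time. Under this dynamics, then, metastability does not rescue the moderately clustered solutions.
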